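\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\GD}{\mathcal{G}_{\mathrm{D}}}
\newcommand{\GL}{\mathcal{G}_{\mathrm{L}}}
\newcommand{\DCE}{\mathbf{DCE}}
\newcommand{\LCE}{\mathbf{LCE}}
\newcommand{\MCE}{\mathbf{MCE}}
\newcommand{\Pdim}{\mathrm{Pdim}}
\newcommand{\yh}{\widehat{y}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Multi-Group Guarantees for Clusterable Subpopulations\\ by Counting and Shuffling}
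\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a population is a mixture of latent subpopulations, a forecaster can be calibrated on every component without learning the components. Dai, Haghtalab, and Zhao obtain error $\widetilde O(\sqrt{dkT})$ over $T$ rounds for $k$ components from a $d$-dimensional exponential family. How much learning theory does this result need? We give an elementary analysis of their algorithm that handles discriminant and likelihood calibration error together, using two short lemmas. The first counts cells of hyperplane arrangements to show that a membership function can behave in only $T^{O(dk)}$ appreciably different ways on $T$ individuals. The second shuffles the individuals to show that membership functions which are close on the first few remain close on the rest. Neither pseudodimension nor a uniform convergence theorem is needed. The argument also removes the factors $\log k$ and $\log^2(dk)$ from the original bounds.
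\end{abstract}

\section{Introduction}

A forecaster who is unbiased overall may still be biased on a subpopulation, and this is hard to prevent when nobody observes who belongs to which subpopulation. \citet{dhz} model the subpopulations as the components of an unknown mixture. Their main result (Theorem~4.1; we follow the numbering of the arXiv version) gives per-component calibration at a $\sqrt T$ rate, however much the components overlap. The algorithm watches a short warm-up sample, covers all candidate membership functions on that sample, and then multicalibrates against the cover.

Why should such a cover work for the individuals who arrive later? The original analysis bounds the pseudodimension of likelihood ratios, carries the bound through intersections, sums, and monotone maps, and converts it to a covering number. It then passes from the warm-up sample to the population, using uniform convergence, an auxiliary sample, a second cover, and Bernstein's inequality. Hoeffding's inequality finally leads from the population back to the later rounds. We replace this chain with one count and one union bound.

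\subsection{Comparing subpopulations on the realized sample}

Calibration error is a sum over the $T$ individuals who actually arrive. Two things follow. First, a membership function matters only at those $T$ points, so there is no reason to approximate it on the population. Second, its values matter only to precision $1/T$, since changes of that size move the error by at most one. Pseudodimension measures how functions cross thresholds at unlimited precision, which for sums of exponentials is a much more delicate question.

\subsection{Our approach}

We sort membership functions into \emph{types}, within which they agree up to $1/T$ on the realized sample.

\medskip\noindent
\textbf{1) Counting types.}
Hard and soft membership are both determined, to the precision we need, by where $k-1$ likelihood ratios fall on a fixed grid. Each comparison with the grid is a linear inequality in $d+1$ parameters. A single count therefore serves both notions of error (Lemma~\ref{lem:count}).

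\medskip\noindent
\textbf{2) Shuffling the individuals.}
Given the $T$ individuals, the warm-up sample is a uniformly random subset of them. Two types that are far apart overall are exponentially unlikely to look close on this subset (Lemma~\ref{lem:shuffle}). With the count, this proves the theorem.

\medskip\noindent
\textbf{3) Sharper guarantees.}
With a shorter warm-up, the same proof bounds either error by $O(\sqrt{T(dk\log T+\log(\lambda/\delta))})$, where $1/\lambda$ is the bucket width and $\delta$ is the failure probability. A separate observation shows that one run can control both errors (Proposition~\ref{prop:both}).

\subsection{Related work}

\paragraph{Multicalibration.}
Multicalibration was introduced by \citet{hkrr}. Online algorithms for finite classes are due to \citet{gupta} and \citet{hjz}. Empirical covers also appear in recent work on the batch problem \citep{nr,okoroafor}. Our model, algorithm, and reduction to multicalibration all come from \citet{dhz}, as does the idea of working with likelihood ratios. Theirs is the only earlier proof of the theorem that we know.

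\paragraph{Covers from a sample.}
Our tools are classical. Permuting a fixed sample and taking a union bound over its labelings goes back to \citet{vc} and underlies the $\varepsilon$-net theorem \citep{hw}. In online learning, \citet{lm} build covers from past features, and \citet{whgs} permute the entire horizon, as we do. Closest to Lemma~\ref{lem:shuffle} is the trace-cover argument for binary classes that \citet{ls} describe as a baseline; our lemma is a real-valued version of it. Lemma~\ref{lem:count} follows the familiar idea of covering a Lipschitz combination of functions one argument at a time \citep{haussler,ak}.

\section{Preliminaries}

\paragraph{The generative model.}
A model $f$ draws a component $g\in[k]$ with probability $w_g>0$. It then draws features $x\in\cX$ from the exponential family density
\[
f(x\mid g)=b(x)\exp\big(\langle\theta_g,\phi(x)\rangle-A(\theta_g)\big),\qquad \phi(x)\in\R^d,
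\]
and a label $y\in\{0,1\}$ from $f(y\mid x)$. In particular, $f(g\mid x,y)=f(g\mid x)$. The learner knows $k$ and the family, but not the weights, the parameters, or the label distribution. The only property of the family that we use is that, for each $g$, there are vectors $u_j\in\R^{d+1}$ with
\begin{equation}\label{eq:ratio}
f(g\mid x)=\frac{1}{1+\sum_{j\ne g}r_j(x)},\qquad
r_j(x):=\frac{w_jf(x\mid j)}{w_gf(x\mid g)}=\exp\big\langle u_j,(\phi(x),1)\big\rangle .
\end{equation}
We discard the points where $b(x)=0$, and break ties in $\argmax_j f(j\mid x)$ toward the smallest index.

\paragraph{Online prediction.}
The pairs $(x_1,y_1),\dots,(x_T,y_T)$ are i.i.d.\ from $f$. In round $t$ the learner sees $x_t$, makes a possibly randomized prediction $\yh_t\in[0,1]$, and then sees $y_t$. Throughout, $T\ge2$, $d\ge1$, $0<\delta\le1/2$, and $O(\cdot)$ hides absolute constants.

\subsection{Calibration on subpopulations}

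For an integer $\lambda\ge1$, let $V_\lambda=\{0,1/\lambda,\dots,1\}$, and write $\yh\in v$ when $|\yh-v|\le1/(2\lambda)$.

\begin{definition}[Calibration errors]
The \emph{multicalibration error} of a transcript against a class of distinguishers $\cG\subseteq[0,1]^{\cX}$ is
\[
\MCE(\cG):=\sup_{h\in\cG}\max_{v\in V_\lambda}\Big|\sum_{t=1}^T h(x_t)\,\ind[\yh_t\in v]\,(\yh_t-y_t)\Big|.
\]
We write $\MCE_{>m}$ when the sum is restricted to $t>m$. The \emph{discriminant calibration error} $\DCE_f$ is the error against the $k$ functions $x\mapsto\ind[g=\argmax_j f(j\mid x)]$. The \emph{likelihood calibration error} $\LCE_f$ is the error against the $k$ functions $x\mapsto f(g\mid x)$.
\end{definition}

\subsection{Additional tools}

We use two textbook facts and the guarantee of the algorithm's finite-class subroutine. Appendix~\ref{app:facts} proves all three.

\begin{fact}[Sign patterns]\label{fact:signs}
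Any $n$ affine functions on $\R^s$ produce at most $(2n+1)^s$ sign vectors in $\{-,0,+\}^n$.
\end{fact}

\begin{fact}[Maclaurin's inequality]\label{fact:maclaurin}
If $a_1,\dots,a_T\ge0$ have mean $\bar a$ and $I$ is a uniformly random $m$-element subset of $[T]$, then $\E\prod_{t\in I}a_t\le\bar a^{\,m}$.
\end{fact}

\begin{fact}[\citealp{gupta,hjz}]\label{fact:finite}
For every finite $\cG'\subseteq[0,1]^{\cX}$, there is a randomized online algorithm that, on any sequence of at most $T$ pairs, has $\MCE(\cG')=O(\sqrt{T\log(|\cG'|\lambda/\delta)})$ with probability at least $1-\delta$.
\end{fact}

\section{A shorter proof: Counting and shuffling}\label{sec:main}

Section~\ref{sec:alg} recalls the algorithm, its two classes $\GD$ and $\GL$, and the parameter $P$ that sets the length of its warm-up. Section~\ref{sec:shuffle} analyzes the algorithm for any class with few types, and Section~\ref{sec:count} counts the types of $\GD$ and $\GL$. Section~\ref{sec:concrete} combines these into the following theorem.

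\begin{theorem}\label{thm:main}
Let $f$ have $k$ components from an exponential family whose sufficient statistic has dimension $d$. Run Algorithm~1 with $\cG\in\{\GD,\GL\}$ and any $P=\Omega(dk)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\MCE(\cG)=O\Big(\sqrt{T\big(P\log T+\log(\lambda/\delta)\big)}\Big).
\end{equation}
The same bound holds for $\DCE_f$ when $\cG=\GD$, and for $\LCE_f$ when $\cG=\GL$.
\end{theorem}

The choices $P=\Theta(dk\log k)$ for $\GD$ and $P=\Theta(dk\log^2(dk))$ for $\GL$ give the two bounds of \citet[Theorem~4.1]{dhz}:\footnote{When $k=1$, each class is a single constant function, and Theorem~\ref{thm:types} applies with every $P\ge0$.}
\begin{align*}
\DCE_f&=O\Big(\sqrt{T\big(dk\log T\log k+\log(\lambda/\delta)\big)}\Big),\\
\LCE_f&=O\Big(\sqrt{T\big(dk\log T\log^2(dk)+\log(\lambda/\delta)\big)}\Big).
\end{align*}
The choice $P=dk$ improves both.

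\subsection{The reduction to multicalibration}\label{sec:alg}

Let $g$ range over $[k]$ and $\tilde f$ over all $k$-component models from the family, and define
\[
\GD=\Big\{x\mapsto\ind\big[g=\argmax_j\tilde f(j\mid x)\big]\Big\},\qquad
\GL=\big\{x\mapsto\tilde f(g\mid x)\big\}.
\]
The true model is one of the candidates, so
\begin{equation}\label{eq:reduction}
\DCE_f\le\MCE(\GD),\qquad \LCE_f\le\MCE(\GL).
\end{equation}

Write $D_n(h,h')=\sum_{t\le n}|h(x_t)-h'(x_t)|$. A subset $\cG'\subseteq\cG$ is a \emph{$1/m$-cover} on $x_1,\dots,x_m$ if every $h\in\cG$ has some $h'\in\cG'$ at average distance at most $1/m$, that is, with $D_m(h,h')\le1$. As in the original analysis, the cover is \emph{small} if $|\cG'|\le T^{O(P)}$.

\begin{framed}
\noindent\textbf{Algorithm 1} \citep[Algorithm~2]{dhz}. \emph{Input: a class $\cG$ and a parameter $P\ge0$.}

\smallskip\noindent
Set $L=P\log T+\log(1/\delta)$ and $m=\min\{T,\lceil\sqrt{TL}\rceil\}$. Predict arbitrarily in rounds $1,\dots,m$. Choose any small $1/m$-cover $\cG'$ of $\cG$ on $x_1,\dots,x_m$. In rounds $m+1,\dots,T$, run on $\cG'$ any algorithm with the guarantee of Fact~\ref{fact:finite}.
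\end{framed}

\begin{remark}[The parameter $P$]
\citet{dhz} write $\Pdim(\cG)$ in place of $P$, and reach their theorem by substituting the estimates $O(dk\log k)$ and $O(dk\log^2(dk))$. Theorem~\ref{thm:main} covers these values of $P$. If $P$ is instead the exact pseudodimension, the discriminant bound holds as stated, and the likelihood bound holds for a suitable choice of warm-up predictions and cover. Requiring the latter even for the worst warm-up predictions is equivalent to their estimate of $\Pdim(\GL)$. We neither use nor prove that estimate, and its original proof has a gap. Appendix~\ref{app:pdim} justifies these statements.
\end{remark}

\subsection{Multicalibration for classes with few types}\label{sec:shuffle}

\begin{definition}[Types]
A class $\cG\subseteq[0,1]^{\cX}$ \emph{has at most $N$ types} if, for every $x_1,\dots,x_T$, it can be split into at most $N$ parts so that functions in the same part differ by at most $1/T$ at each $x_t$.
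\end{definition}

Such a class always has a $1/m$-cover of size at most $N$: pad the warm-up sample to length $T$ and keep one function of each type.

\begin{theorem}\label{thm:types}
If $\cG$ has at most $N=T^{O(P)}$ types, then Algorithm~1 satisfies \eqref{eq:main} with probability at least $1-\delta$.
\end{theorem}

The subroutine takes care of $\cG'$, so we need only show that the cover stays accurate after the warm-up.

\begin{lemma}[Shuffling]\label{lem:shuffle}
Let $\cG$ have at most $N$ types, let $1\le m\le T$, and set $\Delta=\frac{2T}{m}\log(e^3N^2/\delta)$. With probability at least $1-\delta$, all $h,h'\in\cG$ with $D_m(h,h')\le1$ satisfy $D_T(h,h')\le\Delta+2$.
\end{lemma}

\begin{proof}
Shuffling an i.i.d.\ sample preserves its law, so it suffices to consider $T$ fixed points in uniformly random order. Choose a representative of each type before drawing the order.

For a fixed pair $h,h'$ of representatives, $D_T$ does not depend on the order, while $e^{-D_m}$ is the product of a random $m$ of the $T$ numbers $e^{-|h(x_t)-h'(x_t)|}$. These numbers have mean at most $1-D_T/(2T)$, because $e^{-a}\le1-a/2$ on $[0,1]$. By Markov's inequality and Fact~\ref{fact:maclaurin},
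\[
\Pr[D_m\le3]\le e^3\,\E\big[e^{-D_m}\big]\le e^3\Big(1-\frac{D_T}{2T}\Big)^m\le e^{3-mD_T/(2T)} .
\]
This is at most $\delta/N^2$ if $D_T>\Delta$. So with probability at least $1-\delta$, every pair of representatives with $D_m\le3$ has $D_T\le\Delta$. Replacing any two functions by their representatives changes each of $D_m$ and $D_T$ by at most $2$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:types}]
Match each $h\in\cG$ with an $h'\in\cG'$ such that $D_m(h,h')\le1$. Since $|\yh_t-y_t|\le1$, the calibration sums of $h$ and $h'$ differ by at most $D_T(h,h')$. Apply Lemma~\ref{lem:shuffle} to this difference, and Fact~\ref{fact:finite} to $\cG'$, which is fixed once the warm-up ends. Allowing each a failure probability of $\delta/2$, we get
\begin{equation}\label{eq:later}
\MCE_{>m}(\cG)=O\Big(\frac Tm\log\frac N\delta+\sqrt{T\log\frac{|\cG'|\lambda}{\delta}}\Big)
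\end{equation}
with probability at least $1-\delta$. The warm-up costs at most $m=O(\sqrt{TL})$. If any rounds remain, then $m\ge\sqrt{TL}$. Both $\log(N/\delta)$ and $\log(|\cG'|/\delta)$ are $O(L)$, so \eqref{eq:later} is $O(\sqrt{T(L+\log\lambda)})$.
\end{proof}

\subsection{Counting the types of DCE and LCE distinguishers}\label{sec:count}

The parameters and the features may be unbounded, so we place a grid on the values of the likelihood ratios.

\begin{lemma}[Counting]\label{lem:count}
Each of $\GD$ and $\GL$ has at most $(3kT^3)^{(d+1)k}$ types.
\end{lemma}

\begin{proof}
Fix $x_1,\dots,x_T$ and the grid $\Gamma=\{i/(kT):i\in[kT^2]\}$, which contains $1$ and $T$. For each distinguisher, choose a component $g$ and ratios $r_j$ that define it as in \eqref{eq:ratio}. Let its type record $g$ and the sign of $r_j(x_t)-\gamma$ for all $j\ne g$, $t\in[T]$, and $\gamma\in\Gamma$. For each $j$, these are the signs of the $kT^3$ affine functions $u\mapsto\langle u,(\phi(x_t),1)\rangle-\log\gamma$ at $u_j\in\R^{d+1}$. By Fact~\ref{fact:signs}, the number of types is at most\footnote{Restricting the candidate models can only lower the count. Allowing zero weights is also harmless: the zero function adds one type, and the ratio $r_j\equiv0$ has the same signs as a small positive constant.}
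\[
k\,(2kT^3+1)^{(d+1)(k-1)}<(3kT^3)^{(d+1)k}.
\]

Now compare two distinguishers of the same type at some $x_t$. In $\GD$ they are equal, because the signs of $r_j(x_t)-1$ determine whether $g$ is the argmax. In $\GL$ there are two cases. If some ratio exceeds $T$, then it does so for both distinguishers, and both values lie in $[0,1/T]$. Otherwise corresponding ratios differ by at most $1/(kT)$, so their sums differ by at most $1/T$. The values then do too, since $s\mapsto1/(1+s)$ is $1$-Lipschitz on $[0,\infty)$.
\end{proof}

\subsection{Concrete bounds for exponential family mixtures}\label{sec:concrete}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $m=T$, the error is at most $m=O(\sqrt{TL})$. Otherwise $P\log T<T$, so $k=O(T)$. Lemma~\ref{lem:count} then gives $T^{O(dk)}\le T^{O(P)}$ types, and the result follows from Theorem~\ref{thm:types} and \eqref{eq:reduction}.
\end{proof}

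For Gaussian components in $\R^n$ we may take $d=n(n+3)/2$, or $d=n+1$ if they are isotropic. With $P=dk$, either error is then $O(\sqrt{T(n^2k\log T+\log(\lambda/\delta))})$, with $n$ in place of $n^2$ in the isotropic case.

\paragraph{One run for both errors.}
Theorem~\ref{thm:main} uses a different class for each error. In fact the run with $\GD$ already controls both. The reason is the Gumbel-max identity (see, e.g., \citealp{yellott}), which expresses soft membership as an average of hard memberships under random mixing weights.

\begin{proposition}\label{prop:both}
Every transcript satisfies $\MCE(\GL)\le\MCE(\GD)$.
\end{proposition}

\begin{proof}
Fix a model $f$ and independent standard exponential variables $Z_1,\dots,Z_k$. Let $f^Z$ have the same components as $f$, with weights proportional to $w_j/Z_j$. Its most likely component at $x$ minimizes $Z_j/(w_jf(x\mid j))$. These variables are independent exponentials with rates $w_jf(x\mid j)$, so the minimizer is $g$ with probability $f(g\mid x)$. Thus
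\[
f(g\mid x)=\E_Z\,\ind\big[g=\argmax_j f^Z(j\mid x)\big]\qquad\text{for every }x.
\]
Each calibration sum for $\GL$ is therefore an average of calibration sums for $\GD$.
\end{proof}

\section{Discussion}

The proof uses the exponential family only through \eqref{eq:ratio}, and the sampling assumption only through the exchangeability of the features. The bound on $\MCE(\cG)$ therefore survives when the data do not come from any candidate mixture. Our analysis is statistical, and the cover may still have size exponential in $dk$. It also leaves open whether $\Pdim(\GL)$ is nearly linear in $dk$. The attainable calibration rate in Theorem~\ref{thm:main} does not depend on the answer.

\appendix

\section{Proofs of the standard facts}\label{app:facts}

None of the arguments in this appendix is new.

\begin{proof}[Proof of Fact~\ref{fact:signs}]
Let $F(n,s)$ be the largest possible number of sign vectors, so that $F(0,s)=F(n,0)=1$. Each sign vector of the first $n-1$ functions is attained on a convex set. If the last function takes more than one sign on such a set, then it is nonconstant and the set meets its zero hyperplane. At most $F(n-1,s-1)$ sets do so, and each splits into at most three. By induction,
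\[
F(n,s)\le F(n-1,s)+2F(n-1,s-1)\le(2n+1)(2n-1)^{s-1}\le(2n+1)^s.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:maclaurin}]
As a function of any two entries, the expectation has the form $\alpha+\beta(a_i+a_j)+\gamma a_ia_j$ with $\gamma\ge0$. If $a_i<\bar a<a_j$, replace these entries by $\bar a$ and $a_i+a_j-\bar a$. Their sum is unchanged and their product grows, so the expectation does not decrease. After at most $T$ such steps, every entry equals $\bar a$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:finite}]
We follow \citet{gupta}; see also \citet{fh}. There are $K=2|\cG'|(\lambda+1)$ triples $i=(\sigma,h,v)\in\{\pm1\}\times\cG'\times V_\lambda$. Let $\eta=\sqrt{\log(K/\delta)/T}$. We may assume $\eta\le1$, as the bound is otherwise trivial. Define
\[
S_{t,i}=\sum_{\tau\le t}\sigma h(x_\tau)\,\ind[\yh_\tau\in v]\,(\yh_\tau-y_\tau),\qquad \Phi_t=\sum_i e^{\eta S_{t,i}} .
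\]
On seeing $x_t$, form the function
\[
c(z)=\frac1{\Phi_{t-1}}\sum_{i=(\sigma,h,v)}e^{\eta S_{t-1,i}}\,\sigma h(x_t)\,\ind[z\in v]\in[-1,1].
\]
If $c(0)\ge0$, predict $0$. Failing that, if $c(1)\le0$, predict $1$. In both cases $c(\yh_t)(\yh_t-y_t)\le0$. Otherwise some $z\in\{0,1/T,\dots,1-1/T\}$ has $c(z)<0\le c(z+1/T)$. Randomize between $z$ and $z+1/T$ so that $\E\,c(\yh_t)=0$. Then, for either label,
\[
\E[c(\yh_t)(\yh_t-y_t)]=\E[c(\yh_t)(\yh_t-z)]\le1/T .
\]
Since $e^a\le1+a+a^2$ for $|a|\le1$, in all cases $\E[\Phi_t\mid\text{past}]\le(1+\eta/T+\eta^2)\Phi_{t-1}$. After $n\le T$ rounds, Markov's inequality gives $\Phi_n\le Ke^{\eta+\eta^2T}/\delta$ with probability at least $1-\delta$. On this event,
\[
\MCE(\cG')=\max_iS_{n,i}\le\frac{\log\Phi_n}{\eta}\le1+2\sqrt{T\log(K/\delta)}.\qedhere
\]
\end{proof}

\section{Supplement to Section~\ref{sec:main}: Tuning by the exact pseudodimension}\label{app:pdim}

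This appendix is not needed for Theorem~\ref{thm:main}. Recall that $\Pdim(\cG)$ is the VC dimension of the sets $\{(x,s):h(x)\ge s\}$ for $h\in\cG$. We use two published results about a set system of VC dimension $p$. It has at most $(n+1)^p$ traces on $n$ points \citep{sauer}, and its $k$-fold intersections have VC dimension at most $2pk\log_2(3k)$ \citep[Lemma~3.2.3]{behw}.

\begin{proposition}\label{prop:exact}
Let $k\ge2$ and $\cG\in\{\GD,\GL\}$, and run Algorithm~1 with $P=\Pdim(\cG)$.
\begin{enumerate}
\item[(a)] For any warm-up predictions, \eqref{eq:main} holds with probability at least $1-\delta$. Moreover, $\Pdim(\GD)=O(dk\log k)$.
\item[(b)] Whatever the value of $P$, suitable warm-up predictions and a minimum-size cover give $\MCE(\cG)=O(\sqrt{T(dk\log T+\log(\lambda/\delta))})$ with probability at least $1-\delta$.
\item[(c)] For some model and some warm-up predictions, $\LCE_f\ge m/2$.
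\end{enumerate}
\end{proposition}

\begin{proof}
(a) Two functions with the same trace on the $T^2$ points $(x_t,i/T)$, $t,i\in[T]$, differ by at most $1/T$ at each $x_t$. So there are at most $(T^2+1)^P$ types, and Theorem~\ref{thm:types} applies. Each member of $\GD$ is the indicator of an intersection of $k-1$ halfspaces in $\phi(x)$, and halfspaces in $\R^d$ have VC dimension $d+1$.

(b) If $P\le dk$, use (a). Otherwise, fill the warm-up with the predictions of a second copy of Algorithm~1, run with horizon $m$ and parameter $dk$. Theorem~\ref{thm:main} bounds the error of these rounds. If any rounds remain, then $k<P=O(T)$, so Lemma~\ref{lem:count} gives $|\cG'|\le N=T^{O(dk)}$. Also $m\ge\sqrt{T(dk\log T+\log(1/\delta))}$. The derivation of \eqref{eq:later} is valid for every $m$, so it bounds the error of the remaining rounds. Allow each part a failure probability of $\delta/2$.

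(c) Take identical components, $w_1=1/2$, and $y\equiv0$, and predict $1$ during the warm-up. In the sum for $g=1$ and $v=1$, every term is nonnegative and the first $m$ terms equal $1/2$.
\end{proof}

Part (a) gives the original discriminant bound, and part (b) implies the original likelihood bound. Letting $T\to\infty$ in (a) and (c) shows that, with this tuning, the likelihood bound holds for \emph{all} warm-up predictions if and only if $\Pdim(\GL)=O(dk\log^2(dk))$.

\begin{remark}
\citet{dhz} derive that estimate from their Fact~A.4, which says that a sum of $k$ classes of pseudodimension $p$ has pseudodimension $O(kp\log^2(kp))$. This is false in general. Let $b_1,b_2,\dots$ list the indicators of the finite subsets of $\mathbb N$. The classes $\{2n+b_n:n\ge1\}$ and $\{-2n:n\ge1\}$ are each totally ordered pointwise, so each has pseudodimension one. Their sum contains every $b_n$, so it has infinite pseudodimension. Lemma~\ref{lem:count} avoids this difficulty because it needs the sum only to finite precision.
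\end{remark}

\end{document}
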